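\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\RR{\mathbb R}
\newcommand\ind{\mathbf 1}
\newcommand\dd{\,\mathrm d}
\newcommand\sR{\mathsf R}
\newcommand\sC{\mathsf C}
\newcommand\sF{\mathsf F}
\def\e{\varepsilon}

\title{Discretionary bonuses: smooth fit, timing,\\ and the vanishing golden hello}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-horizon contracting model of Alonso Alvarez, Ekren and Huang, where an agent with utility $\xi^{1/\gamma}$ and bounded effort receives up to $N$ bonuses at times chosen by the principal. Their viscosity characterization of the principal's value requires $\gamma>2$ and several conditions on the cost of effort. We prove it for every $\gamma>1$ and every increasing, strictly convex $C^1$ cost. We also bound the second derivative of the value away from zero utility, uniformly in $N$, and deduce smooth fit. If $\delta$ is the ratio of the agent's to the principal's discount rate, the bonus region is empty for $\delta\gamma<1$ and contains all large promised utilities for $\delta\gamma>1$. As $N\to\infty$, we find the principal's loss relative to free maximal effort: it is asymptotic to an explicit multiple of $N^{1-\gamma}(\log N)^{\gamma/2}$. For $\delta\gamma>1$ the bonus region is asymptotically the region above an explicit curve of height $\sqrt{\log N}$. In particular, for each fixed reservation utility the sign-on bonus disappears when $N$ is large, as those authors conjectured.
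\end{abstract}

\section{Introduction}
A principal (she) who cannot observe the effort of her agent (he) has to tie his pay to output. Under limited liability she can punish him only by reducing what she still owes him. Unpaid compensation is therefore a stock of future incentives, and every bonus draws that stock down. The timing of bonuses has to balance this effect against the impatience of the two parties.

Continuous-time models of this interaction go back to Holmstr\"om and Milgrom \cite{HM}. Sannikov \cite{San} took the agent's promised utility as the state of a control problem, and \cite{CPT} justified this reduction in general. Possama\"i and Touzi \cite{PT} allowed different discount rates in Sannikov's model and identified the role of the product $\delta\gamma$, where $\delta$ is the ratio of the agent's rate to the principal's and $1/\gamma$ is the exponent of his utility. Lump-sum payments at fixed dates were studied in \cite{ABEH}.

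Our starting point is the work of Alonso Alvarez, Ekren and Huang \cite{AEH}, who let the principal choose the dates of $N$ bonuses. Their main result, \cite[Theorem 2]{AEH}, identifies her value function as the unique viscosity solution of a system of HJB variational inequalities, shows that it is concave, and describes the bonus through one-sided derivatives. It assumes that $\gamma>2$ and that the cost of effort $h$ is $C^3$, with $h'$ convex, $h'(0)>0$ and $h''(0)>0$. This excludes both square-root utility and the cost $a^2/2$. The region where bonuses are paid is examined there numerically, and the authors conjecture that the sign-on bonus, or ``golden hello'', vanishes for large $N$.

Regularity results have since appeared for related problems without intermediate payments. Bovo, De Angelis and Villeneuve \cite{BDV} obtain a classical solution and an optimal contract under limited liability, for exponential utility and quadratic cost. They also show that the principal grants an initial utility above the outside option as a buffer against termination; it is this premium, not a payment at time zero, that they call a golden hello. Qian and Qiao \cite{QQ} prove local $W^{2,1}_\infty$ regularity for a class of smooth nonquadratic costs, without limited liability. Neither result covers the model of \cite{AEH}.

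This paper improves \cite[Theorem 2]{AEH} in four ways. Throughout, utility is a power and effort is bounded, as in \cite{AEH}.
\begin{enumerate}[label=\roman*)]
\item We remove its additional assumptions. Its conclusions hold for every $\gamma>1$ and every increasing, strictly convex $C^1$ cost with $h(0)=0$.
\item We bound the time derivative and two space derivatives of the value, locally in the region of positive promised utility and uniformly in $N$. This gives smooth fit and a formula for the bonus.
\item We show that the bonus region is empty if $\delta\gamma<1$ and contains all large promised utilities if $\delta\gamma>1$. The first statement corrects a numerical finding of \cite{AEH}.
\item As $N\to\infty$, we determine the principal's loss and the agent's rent to leading order, with exact constants. For $\delta\gamma>1$ we do the same for the bonus region and the bonus size. The conjecture of \cite{AEH} follows for each fixed reservation utility.
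\end{enumerate}

We replace the explicit supersolution of \cite{AEH}, which is where their assumptions enter, by a change of measure. The second-derivative bound adapts Krylov's quasiderivative method (see \cite{Zhou}) and the random-clock localization of Thalmaier and Wang \cite{TW} to a state with impulses. To locate the bonus region we use a scaling inequality in the spirit of B\'enilan and Crandall \cite{BC}. We do not prove that an optimal contract exists when $\delta\gamma\geq1$, or that the time sections of the bonus region are exactly half-lines for fixed $N$.

Section \ref{sec:model} recalls the model. Section \ref{sec:sb} states the main result for a given number of bonuses, and Section \ref{sec:many} treats a large number of bonuses. The proofs are in Appendices \ref{app:A} and \ref{app:B}.

\section{The principal-agent model}\label{sec:model}
We use the model of \cite[Section 2]{AEH}. Fix $T,\sigma,\bar a>0$. The agent chooses a predictable effort $\alpha$ with values in $[0,\bar a]$. Under the resulting measure $\PP^\alpha$, output has drift $\alpha$ and volatility $\sigma$. A contract $\mathbf C$ consists of nonnegative bonuses $\xi_1,\dots,\xi_N$, paid at stopping times $\tau_1\le\dots\le\tau_N<T$, and a nonnegative final payment $\xi_T$, all determined by observed output. The following are our only assumptions.
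\begin{itemize}
\item The agent's utility is $u(\xi)=\xi^{1/\gamma}$ with $\gamma>1$.
\item The cost $h:[0,\infty)\to[0,\infty)$ is increasing, strictly convex and $C^1$, with $h(0)=0$.
\item The agent discounts at rate $r>0$ and the principal at rate $\rho>0$. Bonuses carry a proportional transaction cost $k>0$.
\end{itemize}
We write
\[
K:=1+k,\qquad \delta:=r/\rho,\qquad \theta:=r\gamma-\rho=\rho(\delta\gamma-1).
\]
The two criteria are
\begin{align*}
J^{\mathrm A}(\mathbf C,\alpha)&=\EE^{\PP^\alpha}\Big[\sum_{i=1}^Ne^{-r\tau_i}u(\xi_i)+e^{-rT}u(\xi_T)-\int_0^Tre^{-rs}h(\alpha_s)\dd s\Big],\\
J^{\mathrm P}(\mathbf C,\alpha)&=\EE^{\PP^\alpha}\Big[\int_0^T\rho e^{-\rho s}\alpha_s\dd s-K\sum_{i=1}^Ne^{-\rho\tau_i}\xi_i-e^{-\rho T}\xi_T\Big].
\end{align*}
The agent responds optimally, and accepts a contract if it is worth at least $u(R)$ to him, where $R\ge0$.

\section{The second-best problem}\label{sec:sb}
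\subsection{The principal's problem}
In \cite[Section 4.1]{AEH} the contracting problem is reduced to a control problem for the promised utility. That control problem is the subject of \cite[Theorem 2]{AEH}, and we take it as our definition.

For $z\in\RR$, let $\hat a(z)$ be the maximizer of $za-h(a)$ over $[0,\bar a]$, and put $\bar z:=h'(\bar a)$. The function $\hat a$ is continuous and nondecreasing, vanishes on $(-\infty,0]$, and equals $\bar a$ exactly on $[\bar z,\infty)$. Comparing with $a=0$ gives
\begin{equation}\label{eq:hz}
0\le h(\hat a(z))\le\bar a|z|.
\end{equation}

Let $B$ be a Brownian motion with its augmented filtration. A \emph{strategy} with $n$ bonuses, starting from $(t,y)\in[0,T)\times[0,\infty)$, consists of a predictable process $Z$, stopping times $t\le\tau_1\le\dots\le\tau_n<T$, and $\mathcal F_{\tau_i}$-measurable variables $\eta_i\ge0$. We require that $\EE[(\int_t^TZ_s^2\dd s)^{p/2}]<\infty$ for some $p>2\vee\gamma$ and that, with $a_s:=\hat a(Z_s)$,
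\[
Y_s=y+\int_t^sr\big(Y_v+h(a_v)\big)\dd v+\int_t^sr\sigma Z_v\dd B_v-\sum_{i=1}^n\eta_i\ind_{\{\tau_i\le s\}}\ \ge0,\qquad s\in[t,T].
\]
The bound $\EE[\sup_sY_s^p]<\infty$ then follows from the Burkholder--Davis--Gundy inequality. The value function is the supremum over strategies
\begin{equation}\label{eq:V}
V^n(t,y):=\sup\EE\Big[\int_t^T\rho e^{-\rho(s-t)}a_s\dd s-K\sum_{i=1}^ne^{-\rho(\tau_i-t)}\eta_i^\gamma-e^{-\rho(T-t)}Y_T^\gamma\Big],
\end{equation}
and the principal's value is $V^{\mathrm P,N}:=\sup_{y\ge u(R)}V^N(0,y)$.

\subsection{Main result for the second-best problem}
As in \cite{AEH}, define
\begin{align*}
\mathcal J(p,q)&:=\sup_{z\ge0}\big\{rh(\hat a(z))p+\rho\hat a(z)+\tfrac12r^2\sigma^2z^2q\big\},\\
\mathcal Gv&:=\rho v-ryv_y-\mathcal J(v_y,v_{yy}),\qquad
\mathcal Mv(t,y):=\sup_{0\le\eta\le y}\{v(t,y-\eta)-K\eta^\gamma\}.
\end{align*}
For $q>0$ we have $\mathcal J=+\infty$. For $q\le0$ the supremum is unchanged if taken over $\RR$ or over $[0,\bar z]$, so $\mathcal J$ is finite and continuous there. We also set
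\[
A_n(t):=e^{\theta(T-t)}\Big(1+nK^{-\frac1{\gamma-1}}e^{\frac{\theta^+(T-t)}{\gamma-1}}\Big)^{1-\gamma},\qquad A_n:=A_n(T).
\]
For $n\geq1$, the \emph{bonus region} and its time sections are
\[
\mathcal I^n:=\{(t,y)\in[0,T)\times(0,\infty):V^n=\mathcal MV^{n-1}\},\qquad \mathcal I^n_t:=\{y:(t,y)\in\mathcal I^n\}.
\]

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:model}, the following hold.
\begin{enumerate}
\item Each $V^n$ extends continuously to $[0,T]\times[0,\infty)$. Among continuous families $(v^n)_{n=0}^N$ with $v^n+A_n(t)y^\gamma$ bounded, $(V^n)_{n=0}^N$ is the unique viscosity solution on $[0,T)\times(0,\infty)$ of
\begin{equation}\label{eq:VI}
\begin{split}
&\min\{-v^n_t+\mathcal Gv^n,\ v^n-\mathcal Mv^{n-1},\ -v^n_{yy}\}=0,\qquad 1\le n\le N,\\
&\min\{-v^0_t+\mathcal Gv^0,\ -v^0_{yy}\}=0,
\end{split}
\end{equation}
with $v^n(T,y)=-A_ny^\gamma$ and $v^n(t,0)=0$.

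\item $V^n(t,\cdot)$ is concave and has a locally Lipschitz derivative on $(0,\infty)$. The function $V^n$ is locally Lipschitz on $[0,T]\times(0,\infty)$, and for a constant $C$ independent of $n$,
\[
|V^n_t|+y|V^n_y|+y^2|V^n_{yy}|\le C(1+y^\gamma)\qquad\text{a.e.}
\]

\item For $n\ge1$ and $y>0$, the supremum in $\mathcal MV^{n-1}(t,y)$ is attained only at
\[
\eta^{n,*}(t,y)=\inf\{\eta\in[0,y]:\partial_y^+V^{n-1}(t,y-\eta)>-K\gamma\eta^{\gamma-1}\}<y.
\]
Both $\eta^{n,*}$ and $y-\eta^{n,*}$ are nondecreasing in $y$. On $\mathcal I^n$ we have $\eta^{n,*}>0$ and
\begin{equation}\label{eq:fit}
V^n_y(t,y)=V^{n-1}_y(t,y-\eta^{n,*})=-K\gamma(\eta^{n,*})^{\gamma-1}.
\end{equation}

\item Let $n\ge1$.
\begin{enumerate}
\item If $\delta\gamma\le1$, then $V^n$ is the value of the problem without bonuses in which the terminal cost $Y_T^\gamma$ is replaced by $A_nY_T^\gamma$. If $\delta\gamma<1$, then moreover $\mathcal I^n=\emptyset$, and the supremum in \eqref{eq:V} is not attained for $y>0$.
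\item If $\delta\gamma>1$, there is $\bar y_n<\infty$ such that $[0,T)\times[\bar y_n,\infty)\subset\mathcal I^n$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}[label=\roman*)]
\item Theorem \ref{thm:main} contains \cite[Theorem 2]{AEH}. The uniqueness class in part 1 includes the one used in the comparison lemmas of that paper.
\item Part 3 proves the monotonicity of the bonus observed numerically in \cite{AEH}. By \eqref{eq:fit}, bonuses paid at the same instant are equal.
\item The computations in \cite[Section 5.3]{AEH} show a nonempty bonus region for $\gamma=3$ and $\delta=0.32$. By part 4(a) the exact region is empty. Postponing a bonus by a time $s$, with its utility compounded at rate $r$, preserves incentives and multiplies its discounted cost by $e^{\theta s}<1$.
\end{enumerate}
\end{remark}

\section{Multiple bonus payments}\label{sec:many}
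Splitting a payment into many bonuses makes utility cheap to deliver. For large $N$ the principal can thus afford a large buffer and demand maximal effort with high probability. The size of this buffer turns out to be
\[
b_N(t):=\sigma h'(\bar a)\sqrt{r(\gamma-1)\big(1-e^{-2r(T-t)}\big)\log N}.
\]
The cost of carrying it is expressed through
\[
\Psi_N(t,y):=\begin{cases}e^{\theta(T-t)/\gamma}\,y,&\delta\gamma\le1,\\[1mm]
\displaystyle y+\frac\theta\gamma\int_t^Te^{-\rho(s-t)/\gamma}\,b_N(s)\dd s,&\delta\gamma>1.\end{cases}
\]
We write $\sim$ when the ratio of the two sides tends to one.

\begin{theorem}\label{thm:large}
Under the assumptions of Section \ref{sec:model}, fix $T_0<T$ and $\e\in(0,1)$. The following hold as $N\to\infty$, uniformly in $t\in[0,T_0]$.
\begin{enumerate}
\item Uniformly in $y\ge(1+\e)b_N(t)$,
\[
\bar a\big(1-e^{-\rho(T-t)}\big)-V^N(t,y)\sim KN^{1-\gamma}\Psi_N(t,y)^\gamma.
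\]
\item Every maximizer $y_N(t)$ of $V^N(t,\cdot)$ satisfies $y_N(t)\sim b_N(t)$. For each fixed $R$,
\[
\bar a\big(1-e^{-\rho T}\big)-V^{\mathrm P,N}\sim KN^{1-\gamma}\Psi_N(0,b_N(0))^\gamma,
\]
and the right side is a constant multiple of $N^{1-\gamma}(\log N)^{\gamma/2}$.
\item If $\delta\gamma>1$, then for all large $N$,
\[
\big[(1+\e)b_N(t),\infty\big)\ \subset\ \mathcal I^N_t\ \subset\ \big[(1-\e)b_N(t),\infty\big),
\]
and $\eta^{N,*}(t,y)\sim\Psi_N(t,y)/N$ uniformly in $y\ge(1+\e)b_N(t)$.
\end{enumerate}
\end{theorem}

We say that a \emph{golden hello occurs} if a maximizer of $V^N(0,\cdot)$ over $[u(R),\infty)$ belongs to $\mathcal I^N_0$.

\begin{corollary}\label{cor:hello}
For each fixed $R$, no golden hello occurs when $N$ is large enough. If $\delta\gamma>1$, put
\[
\mathfrak n(R):=\frac{u(R)^2}{r(\gamma-1)\sigma^2h'(\bar a)^2(1-e^{-2rT})}.
\]
Given $\e\in(0,1)$, for all large $R$ a golden hello occurs for every $N\ge1$ with $\log N\le(1-\e)\mathfrak n(R)$, and for no $N$ with $\log N\ge(1+\e)\mathfrak n(R)$.
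\end{corollary}

\begin{remark}
The first assertion is the conjecture at the end of \cite[Section 5.4]{AEH}. The second shows that, for $\delta\gamma>1$, it does not hold uniformly in $R$. The number of bonuses needed to eliminate the golden hello is exponential in the square of the reservation utility.
\end{remark}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:A}
Constants $c,C>0$ may change from line to line. Unless stated otherwise, they do not depend on the number of bonuses, the initial point or the strategy.

\subsection{Preliminary estimates}
Put $X_s:=e^{-rs}Y_s$, $\zeta_i:=e^{-r\tau_i}\eta_i$, $\mu_s:=re^{-rs}$ and $\ell_s:=\rho e^{-\rho s}$. Then
\[
X_s=\bar X_s-\sum_i\zeta_i\ind_{\{\tau_i\le s\}},\qquad \bar X_s:=x+\int_t^s\mu_v\big(h(a_v)\dd v+\sigma Z_v\dd B_v\big),
\]
and $\bar X$ is a submartingale. The payoff of a strategy is $J:=\EE[\sR-\sC]$, where the revenue, the cost and the forgone output are
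\[
\sR:=\int_t^T\ell_sa_s\dd s,\qquad \sC:=K\sum_ie^{\theta\tau_i}\zeta_i^\gamma+e^{\theta T}X_T^\gamma,\qquad \sF:=\int_t^T\ell_s(\bar a-a_s)\dd s.
\]
Both $\sR$ and $\sF$ lie in $[0,\bar a]$, and $\sup J=e^{-\rho t}V^n(t,e^{rt}x)$.

From now on we allow $\tau_i=T$, and we consider two classes of strategies. A \emph{weak} strategy may be defined on any filtered space carrying a Brownian motion. A \emph{strong} strategy is adapted to the increments of $B$ after $t$. Their values are denoted by $W^n\ge\underline W^n$; we shall show that they coincide. We use three operations on strategies.

\emph{Conditioning.} Given the past at a stopping time, the continuation of a strategy is almost surely a weak strategy from the current state. As usual, this is seen by passing to the canonical space and taking regular conditional laws; see \cite{EKT}.

\emph{Postponing.} A bonus can be moved to a later stopping time without changing $\zeta_i$, since this only raises $X$.

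\emph{Retiring.} By H\"older's inequality, for weights $w_i>0$,
\begin{equation}\label{eq:holder}
\min\Big\{\sum_iw_ix_i^\gamma:x_i\ge0,\ \sum_ix_i=x\Big\}=\Big(\sum_iw_i^{-\frac1{\gamma-1}}\Big)^{1-\gamma}x^\gamma.
\end{equation}
So the least cost of delivering $x$ during $[s,T]$, with $j$ bonuses and the final payment, is $m_j(s)x^\gamma$, where $m_j(s):=e^{\theta s}A_j(s)\le e^{\theta T}$. The bonuses are then paid at $s$ if $\theta>0$, and at $T$ otherwise. To retire at a stopping time $S$ is to set $Z=0$ after $S$ and deliver $X_S$ in this way. Under any continuation, the payments after $S$ have a sum of conditional mean at least $X_S$. By Jensen's inequality, retiring therefore never raises the expected cost.

In particular every strategy has $\EE\sC\ge m_n(t)x^\gamma$, and
\begin{equation}\label{eq:bounds}
-m_n(t)x^\gamma\le\underline W^n(t,x)\le W^n(t,x)\le\bar a\int_t^T\ell_s\dd s-m_n(t)x^\gamma.
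\end{equation}
If we retire at $T-\Delta$ but pay the remaining bonuses at once, we lose at most $\rho\bar a\Delta$ in revenue and multiply the expected cost by at most $e^{|\theta|\Delta}$. Allowing $\tau_i=T$ thus changes no value for $t<T$, and
\begin{equation}\label{eq:sandwich}
\underline W^n(t,x)\le e^{-\rho t}V^n(t,e^{rt}x)\le W^n(t,x).
\end{equation}

The next lemma measures the effect of limited liability for small and for large $x$. Let
\[
\Sigma_t:=\sigma\bar z\Big(\int_t^T\mu_s^2\dd s\Big)^{1/2}.
\]

\begin{lemma}\label{lem:tilt}\hfill
\begin{enumerate}[label=(\roman*)]
\item There is a nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that every strategy from $(t,x)$ has $\EE\sR\le\varpi(x)$. If $x=0$, then $Z=0$ a.e., so zero is absorbing.
\item For $T_0<T$ and $\e>0$ there is $c>0$ such that every strategy from $(t,x)$ with $t\le T_0$ has
\[
\EE\sF\ge c\exp\Big(-(1+\e)\frac{x^2}{2\Sigma_t^2}\Big).
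\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\nu>0$, let $\QQ$ be the measure under which $B$ has drift $-\nu\mu_s\operatorname{sgn}(Z_s)$. Its density has moments of all orders, so $\EE^\QQ\int Z^2\dd s<\infty$. From $\bar X_T\ge0$ we get
\begin{equation}\label{eq:tilt}
\EE^\QQ\int_t^T\mu_s\big(\nu\sigma\mu_s|Z_s|-h(a_s)\big)\dd s\le x.
\end{equation}

(i) Choose $\nu\sigma\mu_T=\bar a+1$. By \eqref{eq:hz} and \eqref{eq:tilt}, $\EE^\QQ\int\mu|Z|\dd s\le x$, which settles the case $x=0$. For each $\e>0$ we have $\hat a(z)\le\e+C_\e|z|$, and hence $\EE^\QQ\sR\le\e+C_\e x$. Since $\sR$ is bounded, the Cauchy--Schwarz inequality gives $\EE\sR\le C(\e+C_\e x)^{1/2}$. Take the infimum over $\e$.

(ii) Fix $q>1$ with $q^3<1+\e$, and choose $\nu=q(x+h(\bar a))\sigma\bar z/\Sigma_t^2$. As $\int_t^T\mu\dd s\le1$, \eqref{eq:tilt} shows that $|Z|$ has mean at most $\bar z/q$ under the probability measure proportional to $\QQ\otimes\mu_s^2\dd s$. By Markov's inequality, the set $\{|Z|\le\bar z/\sqrt q\}$ has measure at least $1-1/\sqrt q$. On this set $a\le\hat a(\bar z/\sqrt q)<\bar a$, so $\EE^\QQ\sF\ge c$. Put $\Theta:=\nu^2\int_t^T\mu^2\dd s=q^2(x+h(\bar a))^2/\Sigma_t^2$. Then
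\[
c\le\Big\|\frac{\mathrm d\QQ}{\mathrm d\PP}\Big\|_{q}\|\sF\|_{q/(q-1)}\le Ce^{(q-1)\Theta/2}(\EE\sF)^{(q-1)/q}.
\]
Thus $\EE\sF\ge ce^{-q\Theta/2}$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $w$ be $W^n$ or $\underline W^n$. For $0\le x<x'$ and $t<t+\Delta\le T$,
\begin{gather}
-C(1+x')^{\gamma-1}(x'-x)\le w(t,x')-w(t,x)\le\varpi(x'-x),\label{eq:contx}\\
0\le w(t,x)-w(t+\Delta,x)\le C(1+x^\gamma)\Delta.\label{eq:contt}
\end{gather}
\end{lemma}

\begin{proof}
The constructions below preserve each class. By \eqref{eq:bounds}, nearly optimal strategies from $x$ have $\EE\sC\le C(1+x^\gamma)$. Adding $x'-x$ to their final payment gives the left inequality in \eqref{eq:contx}.

Conversely, take a strategy from $x'$ with state $X'$, and let $S$ be the first time at which $X'\le x'-x$. Starting from $x$, follow it until $S$, reduce any bonuses at $S$ so that the state lands at zero, and then stay at zero. No payment increases. By conditioning and Lemma \ref{lem:tilt}(i), the expected revenue lost is at most $\varpi(x'-x)$.

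The left inequality in \eqref{eq:contt} follows by waiting with $Z=0$. For the right one, take a strategy from $(t,x)$ and shift its restriction to $[t,T-\Delta]$ forward by $\Delta$, multiplying the state and the bonuses by $e^{-r\Delta}$. Then retire at $T$. This is a strategy from $(t+\Delta,e^{-r\Delta}x)$. Comparing it with retirement at $T-\Delta$, we see that its expected cost is at most $e^{|\theta|\Delta}\EE\sC$. Its expected revenue is at least $\EE\sR-C\Delta$. We conclude by the left inequality in \eqref{eq:contx}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.1}
In the new variables the obstacle is
\[
U^n(t,x):=\sup_{0\le\zeta\le x}\{W^{n-1}(t,x-\zeta)-Ke^{\theta t}\zeta^\gamma\},
\]
and $\underline U^n$ is defined in the same way from $\underline W^{n-1}$. Both are continuous. Paying a bonus at once shows that $W^n\ge U^n$ and $\underline W^n\ge\underline U^n$. Up to a positive factor, $-v_t+\mathcal Gv$ becomes $-\sup_z\mathcal L^zw$, where
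\[
\mathcal L^zw:=w_t+\ell_t\hat a(z)+\mu_th(\hat a(z))w_x+\tfrac12\mu_t^2\sigma^2z^2w_{xx}.
\]
For $n=0$ we omit the obstacle and put $\tau_1=\infty$.

We need one half of the dynamic programming principle for each class. By conditioning, every weak strategy and every stopping time $S\le T$ satisfy
\begin{equation}\label{eq:DP1}
J\le\EE\Big[\int_t^{S\wedge\tau_1}\ell_sa_s\dd s+\ind_{\{\tau_1\le S\}}U^n(\tau_1,\bar X_{\tau_1})+\ind_{\{\tau_1>S\}}W^n(S,\bar X_S)\Big].
\end{equation}
Next let $Z\equiv z$, and let $S$ be the exit time of $(s,\bar X_s)$ from a box $[t,t_1)\times(x_1,x_2)$ with $0<x_1<x<x_2$. Then
\begin{equation}\label{eq:DP2}
\underline W^n(t,x)\ge\EE\Big[\int_t^S\ell_s\hat a(z)\dd s+\underline W^n(S,\bar X_S)\Big].
\end{equation}
To see this, fix a finite grid. After $S$, wait until the next grid time, round the state down to the grid, follow a nearly optimal strong strategy from that grid point, and add the remainder to the final payment. By Lemma \ref{lem:cont} and its proof, the error vanishes with the mesh.

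Apply It\^o's formula in \eqref{eq:DP2} to a test function $\varphi$ touching $\underline W^n$ from below, and shrink the box. We obtain $\mathcal L^z\varphi\le0$ at the contact point for every $z$, and hence also $\varphi_{xx}\le0$. So $\underline W^n$ is a supersolution with obstacle $\underline U^n$.

Now suppose that $W^n-\varphi$ has a strict local maximum $0$ at $(t,x)$ and that all entries of the minimum are positive there. Then $\varphi_{xx}<0$ nearby, so $\sup_z\mathcal L^z\varphi$ is continuous nearby. We can therefore find a small box and $\kappa>0$ such that $\mathcal L^z\varphi\le0$ for all $z$ and $\varphi\ge U^n+\kappa$ on the closed box, while $\varphi\ge W^n+\kappa$ on its exit boundary. It\^o's formula and \eqref{eq:DP1} give $J\le W^n(t,x)-\kappa$ for every strategy, which is absurd. So $W^n$ is a subsolution with obstacle $U^n$.

By \eqref{eq:bounds} and Lemma \ref{lem:tilt}(i), both functions have the stated terminal values, boundary values and growth. Lemma \ref{lem:cmp} below and induction on $n$ give $W^n=\underline W^n$. By \eqref{eq:sandwich},
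\[
W^n(t,x)=e^{-\rho t}V^n(t,e^{rt}x),
\]
so $(V^n)$ solves \eqref{eq:VI}. The same induction proves uniqueness. \qed

\subsection{Proof of Theorem \ref{thm:main}.2}
Let $z\to-\infty$ in \eqref{eq:DP2}. Then $\bar X$ is a martingale and $S\to t$ in probability. By continuity, $W^n(t,x)$ lies above the chord joining its values at $x_1$ and $x_2$. This proves concavity. The opposite bound on second differences is the following.

\begin{lemma}\label{lem:semi}
For $x>0$ and $\e\in(0,\frac12)$,
\[
W^n(t,(1+\e)x)+W^n(t,(1-\e)x)-2W^n(t,x)\ge-C\e^2(1+x^\gamma).
\]
\end{lemma}

\begin{proof}
Fix a strategy from $(t,x)$. We shall perturb the initial point, the payments and the probability measure, but not $Z$. This is why no smoothness of $\hat a$ is needed.

\emph{Step 1: a random clock.} Put $q_s:=\mu_s\sigma Z_s/X_{s-}$ and $\beta_s:=\mu_sh(a_s)/X_{s-}$, with $q=\beta=0$ after absorption. By \eqref{eq:hz}, $0\le\beta\le\bar a|q|/\sigma$. Let $\Lambda_s:=\int_t^sq_v^2\dd v$ and $S_0:=\inf\{s:\Lambda_s\ge1\}\wedge T$. On $[t,S_0]$ we have
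\[
X=xG\Pi,\qquad G_s:=\exp\Big(\int_t^sq_v\dd B_v+\int_t^s\big(\beta_v-\tfrac12q_v^2\big)\dd v\Big),
\]
where $\Pi$ starts at $1$, is constant between payments, and drops in the same proportion as $X$ at each payment. Since $\Lambda_{S_0}\le1$ and $\int_t^{S_0}\beta\dd v\le\bar a\sqrt T/\sigma$, every moment of $G^*:=\sup_{s\le S_0}\max(G_s,1/G_s)$ is bounded by a constant. The bonuses paid up to $S_0$ sum to at most $xG^*$.

Let $S:=S_0\wedge\inf\{s:G_s\le2\e\}$ and $E:=\{G_S\le2\e\}$. Note that
\begin{equation}\label{eq:bad}
\ind_E\le4\e^2(G^*)^2.
\end{equation}
Improve the strategy by retiring at $S$ on the event where this has a larger conditional payoff. Then $F:=\EE[\sR-\sC\,|\,\mathcal F_S]$ satisfies $|F|\le C(1+x^\gamma)(G^*)^\gamma$.

\emph{Step 2: the perturbed strategies.} Let $\lambda=\pm\e$ and $H:=(1-\Lambda)/G$, so that $|\lambda H|\le\frac12$ on $[t,S]$. On this interval set
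\[
X^\lambda:=(1+\lambda H)X=X+\lambda x(1-\Lambda)\Pi\ \ge0,\qquad \zeta_i^\lambda:=(1+\lambda H_{\tau_i})\zeta_i.
\]
Between payments,
\[
\mathrm dX^\lambda=\mathrm dX-\lambda x\Pi q^2\dd s=\mu h(a)\dd s+\mu\sigma Z\Big(\mathrm dB-\lambda\frac qG\dd s\Big).
\]
On $E$, retire at $S$. Off $E$, either $S=T$, or $\Lambda_S=1$ and $X^\lambda_S=X_S$; in the latter case continue with the original strategy.

Put $M_s:=\int_t^{s\wedge S}(q/G)\dd B$ and $\mathcal E^\lambda:=\exp(\lambda M_T-\frac12\lambda^2\langle M\rangle_T)$. Since $\lambda^2\langle M\rangle_T\le\frac14$, the variable $\mathcal E^\lambda$ is a probability density with bounded moments of every positive and negative order. By Girsanov's theorem we have constructed a weak strategy from $(t,(1+\lambda)x)$ under $\mathcal E^\lambda\cdot\PP$. Its integrability, with a slightly smaller exponent $p$, follows from H\"older's inequality. Its payoff is $J^\lambda=\EE[\mathcal E^\lambda F^\lambda]$, where $F^\lambda$ is its revenue minus its cost, conditioned on $\mathcal F_S$ under $\PP$.

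\emph{Step 3: expansion.} Off $E$, the only change is that the cost of each payment made at a time $s\le S$ is multiplied by $(1+\lambda H_s)^\gamma$. This includes the final payment if $S=T$. On $E$ we have $|F^\lambda|\le C(1+x^\gamma)(G^*)^\gamma$. Taylor's formula, $H\le G^*$ and \eqref{eq:bad} give a variable $F'$, the same for both signs of $\lambda$, such that
\[
|F'|\le Cx^\gamma(G^*)^{\gamma+1},\qquad |F^\lambda-F-\lambda F'|\le C\e^2(1+x^\gamma)(G^*)^{\gamma+2}.
\]
As $\langle M\rangle_T\le(G^*)^2$, all moments of $M_T$ and $\langle M\rangle_T$ are bounded. The inequality $|e^v-1-v|\le v^2e^{|v|}$ then yields $\|\mathcal E^\lambda-1-\lambda M_T\|_2\le C\e^2$. Hence
\[
J^\lambda=\EE F+\lambda\,\EE[F'+M_TF]+O\big(\e^2(1+x^\gamma)\big).
\]
Add the expansions for $\lambda=\pm\e$ and take the supremum over strategies.
\end{proof}

By Lemma \ref{lem:semi}, the concave function $W^n(t,\cdot)$ is locally semiconvex on $(0,\infty)$. It is therefore $C^{1,1}_{\mathrm{loc}}$, with $0\le-x^2W^n_{xx}\le C(1+x^\gamma)$ a.e. Concavity and $W^n(t,0)=0$ give $xW^n_x\le W^n\le\bar a$. The lower bound on $W^n_x$ and the bound on $W^n_t$ are in Lemma \ref{lem:cont}. Returning to $V^n$ completes the proof. \qed

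\subsection{Proof of Theorem \ref{thm:main}.3}
The map $\eta\mapsto V^{n-1}(t,y-\eta)-K\eta^\gamma$ is strictly concave, so it has a unique maximizer. Let $f:=\partial_y^+V^{n-1}(t,\cdot)$, a nonincreasing function. Since $V^{n-1}(t,0)=0$ and $V^{n-1}\ge-Cy^\gamma$, we have $f(0)\in[0,\infty]$. Thus $f(y-\eta)+K\gamma\eta^{\gamma-1}$ is strictly increasing in $\eta$ and positive near $\eta=y$. This gives the formula for $\eta^{n,*}$ and the inequality $\eta^{n,*}<y$. The same expression is nonincreasing in $y$, so $\eta^{n,*}$ is nondecreasing. So is
\[
y-\eta^{n,*}=\sup\{v\in[0,y]:f(v)+K\gamma(y-v)^{\gamma-1}>0\}.
\]

Next, $W^n>W^{n-1}$ for $x>0$. Indeed, a strategy with $n-1$ bonuses has $n$ payments, and one of them has expected cost at least $m_{n-1}(t)x^\gamma/n$. Splitting it with the help of an extra bonus saves the fraction $1-2^{1-\gamma}$ of that cost, or $1-A_1$ if it is the final payment.

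It follows that $\eta^*:=\eta^{n,*}(t,y)\in(0,y)$ on $\mathcal I^n$, and the first-order condition is the second equality in \eqref{eq:fit}. For $y'$ near $y$,
\[
V^n(t,y')\ge V^{n-1}(t,y-\eta^*)-K(\eta^*+y'-y)^\gamma,
\]
with equality at $y'=y$. Both sides are differentiable in $y'$, which completes the proof of \eqref{eq:fit}. \qed

\subsection{Proof of Theorem \ref{thm:main}.4}
(a) If $\theta\le0$, postponing all bonuses to $T$ does not raise the cost. By \eqref{eq:holder}, the cheapest division of $\bar X_T$ at $T$ costs $e^{\theta T}A_n\bar X_T^\gamma$. This is the first claim.

Let $\theta<0$. For $0<\zeta\le x$ and $t<T$, setting $\zeta$ aside until $T$ gives
\[
W^n(t,x)\ge W^{n-1}(t,x-\zeta)-Ke^{\theta T}\zeta^\gamma>W^{n-1}(t,x-\zeta)-Ke^{\theta t}\zeta^\gamma.
\]
As the optimal bonus is positive on $\mathcal I^n$, this set is empty. Likewise, a strategy that pays a positive bonus before $T$ with positive probability is strictly improved by postponing it. A strategy whose bonuses all vanish earns at most $W^0<W^n$. So the supremum in \eqref{eq:V} is not attained.

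(b) Let $\theta>0$; here constants may depend on $n$. The function $U^n$ is concave in $x$, being a sup-convolution of concave functions, and nonincreasing in $t$. Since retiring now pays the bonuses at once,
\begin{equation}\label{eq:Ubounds}
-m_n(t)x^\gamma\le U^n(t,x)\le\bar a-m_n(t)x^\gamma.
\end{equation}
Let $\zeta^*$ attain the supremum in $U^n(s,x')$. By \eqref{eq:bounds} and \eqref{eq:Ubounds},
$m_{n-1}(s)(x'-\zeta^*)^\gamma\le\bar a+m_n(s)x'^\gamma$. Since $\min_s(m_{n-1}-m_n)>0$, we get $\zeta^*\to\infty$ as $x'\to\infty$, uniformly in $s$. Using the same $\zeta^*$ at an earlier time $t$, we find $x_0$ such that
\[
U^n(t,x')\ge U^n(s,x')+K(e^{\theta s}-e^{\theta t})(\zeta^*)^\gamma\ge U^n(s,x')+\rho\bar a(s-t),\qquad x'\ge x_0.
\]
Inequality \eqref{eq:DP1} with $S=T$ now gives, for every strategy from $(t,x)$,
\begin{equation}\label{eq:early}
J\le\EE\big[U^n(t,\bar X_{\tau_1})+\rho\bar aT\,\ind_{\{\bar X_{\tau_1}<x_0\}}\big].
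\end{equation}

Let $x>x_0$ and let $p$ be a supergradient of $U^n(t,\cdot)$ at $x$. The chord over $[x/2,x]$ and \eqref{eq:Ubounds} give $-px\ge2(1-2^{-\gamma})m_n(t)x^\gamma-2\bar a$. So $p<0$ for large $x$, and then, for $x'\le x_0$,
\[
U^n(t,x)+p(x'-x)\ge\Big(2(1-2^{-\gamma})\big(1-\tfrac{x_0}x\big)-1\Big)m_n(t)x^\gamma-2\bar a.
\]
Since $\gamma>1$, the right side tends to infinity with $x$, uniformly in $t$. For large $x$ the integrand in \eqref{eq:early} is therefore at most $U^n(t,x)+p(\bar X_{\tau_1}-x)$. As $\EE\bar X_{\tau_1}\ge x$, we obtain $J\le U^n(t,x)$, and hence $W^n(t,x)=U^n(t,x)$. \qed

\subsection{Comparison principle}
The logarithmic perturbation in the next proof is borrowed from \cite{AEH}.

\begin{lemma}\label{lem:cmp}
Let $\psi,w,v$ be continuous on $[0,T]\times[0,\infty)$. Suppose that $w$ is a viscosity subsolution and $v$ a viscosity supersolution of
\[
\min\{-v_t+\mathcal Gv,\ v-\psi,\ -v_{yy}\}=0,
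\]
that $w-v$ is bounded above, and that $w\le v$ where $t=T$ or $y=0$. Then $w\le v$. The same holds without the obstacle.
\end{lemma}

\begin{proof}
Let $\chi:=\log(2+y)+(1+r+rh(\bar a))(T-t)+1/t$ and $v^\e:=v+\e\chi$. We have $\chi>0$, $\chi_y>0$, $\chi_{yy}<0$ and $-\chi_t-r(y+h(\bar a))\chi_y\ge1$. Also $\mathcal J(p+p',q+q')\le\mathcal J(p,q)+rh(\bar a)p'$ whenever $p'\ge0\ge q'$. Hence $v^\e\ge\psi$, and every $(b,p,q')$ in the closed parabolic subjet of $v^\e$ at a point $(t',y')$ satisfies
\begin{equation}\label{eq:strict}
q'<0,\qquad -b+\rho v^\e(t',y')-ry'p-\mathcal J(p,q')\ge\e.
\end{equation}

Suppose that $\sup(w-v^\e)>0$. The set of maximizers is then nonempty and lies in the interior of a compact box in $(0,T)\times(0,\infty)$. Maximize
\[
w(t,y)-v^\e(t',y')-\tfrac j2\big(|t-t'|^2+|y-y'|^2\big)
\]
over pairs of points in that box. By \cite[Lemma 3.1]{CIL}, as $j\to\infty$ the penalty at the maximum tends to zero and the maximum points accumulate at maximizers of $w-v^\e$. In particular they are interior for large $j$, and $w(t,y)>\psi(t,y)$.

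Put $b=j(t-t')$ and $p=j(y-y')$. By \cite[Theorem 3.2]{CIL} there are $q\le q'$ such that $(b,p,q)$ is in the closed parabolic superjet of $w$ at $(t,y)$, and $(b,p,q')$ is in the closed parabolic subjet of $v^\e$ at $(t',y')$. Since $q\le q'<0$ and $w>\psi$, the subsolution property gives $-b+\rho w(t,y)-ryp-\mathcal J(p,q)\le0$. Subtracting \eqref{eq:strict} and using $\mathcal J(p,q)\le\mathcal J(p,q')$, we find $\e\le rj|y-y'|^2\to0$, a contradiction. Finally let $\e\to0$, and use continuity at $t=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:large}}\label{app:B}
We call $\EE[\sF+\sC]$ the \emph{loss} of a strategy. Its infimum is
\[
L^N(t,x):=\bar a\int_t^T\ell_s\dd s-W^N(t,x),
\]
which is convex and $C^1$ in $x>0$. Put
\[
\lambda_N:=\sqrt{2(\gamma-1)\log N},\qquad \omega_s:=\min(e^{\theta s},e^{\theta T})^{1/\gamma}.
\]
The function $\omega$ is constant if $\theta\le0$ and increasing if $\theta>0$. For $f\in C^1([0,T])$ define
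\[
D_f(t,x):=f_tx+\lambda_N\int_t^T\Sigma_s\dd f_s,\qquad D:=D_\omega.
\]
Direct computation gives
\begin{equation}\label{eq:dictionary}
b_N(t)=e^{rt}\lambda_N\Sigma_t,\qquad D(t,e^{-rt}y)=e^{-\rho t/\gamma}\Psi_N(t,y),\qquad A_N\sim KN^{1-\gamma}.
\end{equation}
We work on the sets $\mathcal D(T_0,\e):=\{t\le T_0,\ x\ge(1+\e)\lambda_N\Sigma_t\}$, and constants may now depend on $T_0$ and $\e$. If $t\le T_0$ and $x\ge\frac12\lambda_N\Sigma_t$, then $\lambda_N\le Cx$ and $cx\le D\le Cx$.

\subsection{Proofs of Theorems \ref{thm:large}.1 and \ref{thm:large}.2}
By Lemma \ref{lem:tilt}(ii), for $T_1<T$ and $\e\in(0,1)$, every strategy from $(s,x)$ satisfies
\begin{equation}\label{eq:below}
\EE\sF\ge cN^{-(\gamma-1)(1-\e)}\qquad\text{if } s\le T_1\text{ and }x\le(1-\e)\lambda_N\Sigma_s.
\end{equation}
This forces a good strategy to keep the buffer $\lambda_N\Sigma_s$ at each date. We state the resulting lower bound for a general weight, which will be needed again below.

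\begin{lemma}\label{lem:lower}
Fix $C_0>0$ and a positive nondecreasing $f\in C^1([0,T])$. Uniformly over $t\le T_0$, $x\ge\frac12\lambda_N\Sigma_t$, and strategies with $N$ bonuses such that $\EE\sF\le C_0A_Nx^\gamma$,
\[
\EE\Big[K\sum_if_{\tau_i}^\gamma\zeta_i^\gamma+f_T^\gamma X_T^\gamma\Big]\ge(1-o(1))A_ND_f(t,x)^\gamma.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:holder} and Jensen's inequality, the left side is at least $A_NI^\gamma$, where $I:=\EE[\sum_if_{\tau_i}\zeta_i+f_TX_T]$. Integration by parts and $h\ge0$ give
\[
I\ge f_tx+\int_t^T\EE[X_s]\dd f_s.
\]
If $x>\lambda_N^2$, then $f_tx\ge(1-o(1))D_f$ and we are done. Otherwise $\EE\sF\le CN^{1-\gamma}\lambda_N^{2\gamma}$. Conditioning at $s\in[t,T_1]$ and using \eqref{eq:below}, we get
\[
\PP\big(X_s\le(1-\e)\lambda_N\Sigma_s\big)\le CN^{-(\gamma-1)\e}\lambda_N^{2\gamma}\to0.
\]
Since $\e$ and $T_1<T$ are arbitrary, $I\ge D_f-o(\lambda_N)$.
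\end{proof}

Choose $C_0$ with $D^\gamma\le C_0x^\gamma$. A strategy either has $\EE\sF\ge A_ND^\gamma$ or falls under Lemma \ref{lem:lower} with $f=\omega$. As $\omega_s^\gamma\le e^{\theta s}$, we conclude that
\begin{equation}\label{eq:lower}
L^N(t,x)\ge(1-o(1))A_ND(t,x)^\gamma,\qquad t\le T_0,\quad x\ge\tfrac12\lambda_N\Sigma_t.
\end{equation}

\begin{lemma}\label{lem:upper}
Uniformly on $\mathcal D(T_0,\e)$, we have $L^N\le(1+o(1))A_ND^\gamma$.
\end{lemma}

\begin{proof}
Fix $\e'\in(0,\e)$ and an equally spaced partition $t=t_0<\dots<t_m=T$. Put $\beta_j:=(1+\e')\lambda_N\Sigma_{t_j}$. Use $Z=\bar z$ until $X$ reaches zero. At each $t_j$, pay the excess $\Xi_j:=(X_{t_j-}-\beta_j)^+$ in $N_j$ equal bonuses, where $X_{t_0-}=x$ and $N_j$ is chosen below.

Suppose that $X$ reaches zero before $T$, and let $t_j$ be the last earlier date at which it was reset to $\beta_j$. Such a date exists because $x>\beta_0$. Then $\int_{t_j}^\cdot\mu\sigma\bar z\dd B$ has reached $-\beta_j$. The exponential martingale inequality gives
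\[
\EE\sF\le\bar a\sum_{j<m}\exp\big(-\beta_j^2/(2\Sigma_{t_j}^2)\big)=\bar a\,mN^{-(\gamma-1)(1+\e')^2}=o(A_N).
\]

Since $X_{t_{j-1}}\le\beta_{j-1}$, we have $\|\Xi_j\|_\gamma\le d_j$, where $d_0:=x-\beta_0$ and $d_j:=\beta_{j-1}-\beta_j+C$ for $j\ge1$. Let
\[
d:=\sum_{j=0}^m\omega_{t_j}d_j,\qquad N_j:=\big\lceil(N-m-1)\,\omega_{t_j}d_j/d\big\rceil,
\]
so that $\sum_jN_j\le N$. If $\theta\le0$, keep the process $Z$ just defined and postpone all bonuses to $T$. The final payment is zero, so in both cases
\[
\EE\sC\le K\sum_jN_j^{1-\gamma}(\omega_{t_j}d_j)^\gamma\le K(N-m-1)^{1-\gamma}d^\gamma.
\]
Summation by parts gives $d=\omega_tx+\sum_{j\ge1}\beta_{j-1}(\omega_{t_j}-\omega_{t_{j-1}})+O(m)$. The sum is a Riemann sum for $(1+\e')\lambda_N\int_t^T\Sigma\dd\omega$. Let $N\to\infty$, then $m\to\infty$ and $\e'\to0$.
\end{proof}

Combining \eqref{eq:lower} with Lemma \ref{lem:upper}, we obtain the first of the relations
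\begin{equation}\label{eq:asym}
L^N\sim A_ND^\gamma,\qquad L^N_x\sim\gamma A_N\omega_tD^{\gamma-1},\qquad\text{uniformly on }\mathcal D(T_0,\e).
\end{equation}
The second follows by convexity: apply the first on $\mathcal D(T_0,\e/2)$ to the difference quotients between $x$ and $(1\pm\kappa)x$, and let $\kappa\to0$. By \eqref{eq:dictionary}, this proves part 1.

By \eqref{eq:asym}, for large $N$ the function $L^N(t,\cdot)$ is strictly increasing beyond $(1+\e)\lambda_N\Sigma_t$, and its minimum is $O(N^{1-\gamma}\lambda_N^\gamma)$. By \eqref{eq:below}, it has no minimizer below $(1-\e)\lambda_N\Sigma_t$. Thus $y_N(t)\sim b_N(t)$. Now use \eqref{eq:lower} at a minimizer and Lemma \ref{lem:upper} at $(1+\e)\lambda_N\Sigma_t$, and let $\e\to0$. This gives
\[
\min_xL^N(t,x)\sim A_ND(t,\lambda_N\Sigma_t)^\gamma.
\]
For fixed $R$ we have $y_N(0)>u(R)$ when $N$ is large, which proves part 2. \qed

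\subsection{Proof of Theorem \ref{thm:large}.3}
Let $\theta>0$, so that $\omega_s=e^{\theta s/\gamma}$. The asymptotics \eqref{eq:asym} are too coarse to give the exact identity $W^N=U^N$ directly. We first show that $L^N$ increases strictly in time on $\mathcal D(T_0,\e)$, and then deduce that the principal does not wait there. Define
\[
g_s:=\mu_s^{-2}\int_s^T\mu_v^2\dd v=\frac{1-e^{-2r(T-s)}}{2r},\qquad \sC_g:=K\sum_ig_{\tau_i}e^{\theta\tau_i}\zeta_i^\gamma.
\]
Note that $\Sigma'=-\Sigma/(2g)$ on $[0,T)$.

\begin{lemma}\label{lem:near}
Uniformly over $(t,x)\in\mathcal D(T_0,\e)$ and strategies with loss at most $L^N(t,x)+N^{-\gamma}$,
\begin{gather}
\EE\sC=A_ND^\gamma+o(A_Nx^\gamma),\qquad \EE\sF+\EE X_T^{\gamma-1}=o(A_Nx^\gamma),\label{eq:near1}\\
2\theta\,\EE\sC_g\ge A_ND^{\gamma-1}\big[\gamma(D-\omega_tx)+2\theta g_t\omega_t(x-\lambda_N\Sigma_t)\big]-o(A_Nx^\gamma).\label{eq:near2}
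\end{gather}
\end{lemma}

\begin{proof}
The claims about $\EE\sC$ and $\EE\sF$ follow from \eqref{eq:asym} and Lemma \ref{lem:lower} with $f=\omega$.

Choose $i<N$ with $\EE[\zeta_i^\gamma+\zeta_{i+1}^\gamma]\le C\,\EE\sC/N$. Postponing the $i$-th bonus and merging it with the next one raises the expected cost by at most $C\,\EE\sC/N$. Using the freed bonus to split the final payment saves $(1-A_1)e^{\theta T}\EE X_T^\gamma$. Near optimality therefore gives
\[
\EE X_T^\gamma\le C\big(\EE\sC/N+N^{-\gamma}\big)\le C(x/N)^\gamma.
\]
Hence $\EE X_T^{\gamma-1}\le CA_Nx^{\gamma-1}=o(A_Nx^\gamma)$, because $x\ge c\lambda_N\to\infty$.

For $0<\kappa\le\theta$ the function $f:=\omega(1+\kappa g)^{1/\gamma}$ is nondecreasing, since $g'\ge-1$. It equals $\omega+\frac\kappa\gamma g\omega+O(\kappa^2)$ in $C^1$, and $g_T=0$. Lemma \ref{lem:lower} gives
\[
\EE[\sC+\kappa\sC_g]\ge A_N\big(D^\gamma+\kappa D^{\gamma-1}D_{g\omega}-C\kappa^2x^\gamma-o(x^\gamma)\big).
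\]
Subtract $\EE\sC$, divide by $\kappa$, and let $N\to\infty$ and then $\kappa\to0$. We obtain $\EE\sC_g\ge A_ND^{\gamma-1}D_{g\omega}-o(A_Nx^\gamma)$. Finally, integration by parts and $\omega'=\theta\omega/\gamma$ give
\[
D_{g\omega}=g_t\omega_t(x-\lambda_N\Sigma_t)+\frac{\lambda_N}2\int_t^T\omega_s\Sigma_s\dd s,\qquad D-\omega_tx=\frac{\theta\lambda_N}\gamma\int_t^T\omega_s\Sigma_s\dd s,
\]
and \eqref{eq:near2} follows.
\end{proof}

\begin{lemma}\label{lem:time}
There is $c>0$ such that, for all large $N$,
\[
L^N(s,x)\ge L^N(t,x)+cA_N(s-t),\qquad (t,x)\in\mathcal D(T_0,\e),\quad t\le s\le T_0.
\]
\end{lemma}

\begin{proof}
Fix $(t,x)\in\mathcal D(T_0,\e)$ with $t<T_0$. For small $\Delta>0$ put $\varrho:=1+\Delta$, and define $\phi$ on $[t,T]$ by $\Sigma_s=\varrho\Sigma_{\phi(s)}$. Equivalently,
\[
\mu_s^2-\mu_T^2=\varrho^2(\mu_{\phi(s)}^2-\mu_T^2).
\]
Then $\phi$ is a smooth increasing bijection from $[t,T]$ to $[t',T]$, where $t':=\phi(t)$. Uniformly in $s$,
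\begin{equation}\label{eq:phi}
\phi'(s)=\frac{\mu_s^2}{\varrho^2\mu_{\phi(s)}^2}\in[\varrho^{-2},1],\qquad \phi^{-1}(s)=s-2g_s\Delta+O(\Delta^2).
\end{equation}
For small $\Delta$, the point $(t',x/\varrho)$ is again in $\mathcal D(T_0,\e)$.

Take a strategy from $(t',x/\varrho)$ whose loss is within $\Delta^2$ of the infimum. Stretch it to $[t,T]$ by setting
\[
\tilde Z_s:=Z_{\phi(s)},\qquad \tilde\tau_i:=\phi^{-1}(\tau_i),\qquad \tilde\zeta_i:=\varrho\zeta_i,\qquad \mathrm d\tilde B_s:=\phi'(s)^{-1/2}\dd B_{\phi(s)}.
\]
The process $\tilde B$ is a Brownian motion in the time-changed filtration. By \eqref{eq:phi}, the new state started from $x$ is
\[
\tilde X_s=\varrho X_{\phi(s)}+\int_t^s\mu_v\big(1-\sqrt{\phi'(v)}\big)h(a_{\phi(v)})\dd v.
\]
The integral lies in $[0,h(\bar a)\Delta]$. So $\tilde X\ge0$, and we have a strategy from $(t,x)$.

Its forgone output is at most $(1+C\Delta)\sF$. The cost of its $i$-th bonus is the old cost multiplied by $1+\Delta(\gamma-2\theta g_{\tau_i})+O(\Delta^2)$. Its final payment is at most $\varrho X_T+h(\bar a)\Delta$. Therefore, as $\Delta\to0$ with $N,t,x$ fixed,
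\[
L^N(t,x)\le L^N(t',x/\varrho)+\Delta\,\EE\big[\gamma\sC-2\theta\sC_g+C\sF+CX_T^{\gamma-1}\big]+o(\Delta).
\]
By convexity,
\[
L^N(t',x)\ge L^N(t',x/\varrho)+\Delta\frac x\varrho L^N_x(t',x/\varrho).
\]
Subtract, and insert \eqref{eq:asym}, \eqref{eq:near1} and \eqref{eq:near2} at the point $(t',x/\varrho)$; the last two apply once $\Delta^2\le N^{-\gamma}$. The terms containing $\gamma(D-\omega_tx)$ cancel. Since $t'-t=2g_t\Delta+O(\Delta^2)$, we are left with
\[
\liminf_{t'\downarrow t}\frac{L^N(t',x)-L^N(t,x)}{t'-t}\ge A_N\big[\theta\omega_t(x-\lambda_N\Sigma_t)D^{\gamma-1}-o(x^\gamma)\big].
\]
Here $o(x^\gamma)$ refers to $N\to\infty$ and is uniform on $\mathcal D(T_0,\e)$. As $x-\lambda_N\Sigma_t\ge\e x/(1+\e)$, the right side is at least $cA_N$ for large $N$. Since $\Sigma$ decreases, this bound on the Dini derivative holds at $(s,x)$ for all $s\in[t,T_0)$. The claim follows from the continuity of $L^N$.
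\end{proof}

We can now prove part 3. By \eqref{eq:fit}, $V^N_y<0$ on $\mathcal I^N$. So $\mathcal I^N_t$ lies to the right of every maximizer of $V^N(t,\cdot)$, and part 2 gives the second inclusion.

For the first inclusion it suffices to consider $(t,x)\in\mathcal D(T_0,2\e)$, since $\e$ is arbitrary. Fix $T_1\in(T_0,T)$, and put $x_1:=\frac{1+\e}{1+2\e}x$ and $x_2:=2x$. The box $[t,T_1]\times[x_1,x_2]$ lies in $\mathcal D(T_1,\e)$. For all large $N$, independently of $(t,x)$, Lemma \ref{lem:time} applies on this box and \eqref{eq:asym} gives
\[
0<L^N_x(t,x_1)<p:=L^N_x(t,x)<L^N_x(t,x_2).
\]
Fix such an $N$. There is then $\kappa>0$ such that, on the box,
\[
L^N(s,x')\ge L^N(t,x)+p(x'-x)+\kappa(s-t)+\kappa\ind_{\{x'\in\{x_1,x_2\}\}}.
\]

Given a strategy from $(t,x)$, let $S$ be the first time at which $\bar X\in\{x_1,x_2\}$, capped at $T_1$, and let $S':=S\wedge\tau_1$. By \eqref{eq:DP1} and $U^N\le W^N$, its loss is at least $\EE L^N(S',\bar X_{S'})$. Since $p>0$ and $\EE\bar X_{S'}\ge x$, the loss is at least
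\[
L^N(t,x)+\kappa\,\EE[S'-t]+\kappa\,\PP\big(\bar X_{S'}\in\{x_1,x_2\}\big).
\]
Along a minimizing sequence of strategies we therefore have $\EE[S'-t]\to0$, $\PP(\tau_1>S)\to0$ and $\EE\bar X_{S'}\to x$.

Apply \eqref{eq:DP1} once more along this sequence. Both $U^N$ and $W^N$ are bounded on the box, and $U^N$ is continuous, nonincreasing in time and concave in $x$. Hence
\[
W^N(t,x)\le\limsup\EE\,U^N(t,\bar X_{S'})\le\limsup U^N(t,\EE\bar X_{S'})=U^N(t,x).
\]
This proves the first inclusion.

Finally, by \eqref{eq:fit} the discounted bonus $\zeta^*$ satisfies $K\gamma e^{\theta t}(\zeta^*)^{\gamma-1}=L^N_x$. By \eqref{eq:asym}, $\zeta^*\sim D/(N\omega_t)$. By \eqref{eq:dictionary}, $\eta^{N,*}=e^{rt}\zeta^*\sim\Psi_N/N$. \qed

\subsection{Proof of Corollary \ref{cor:hello}}
The function $V^N(0,\cdot)$ is concave, with negative derivative on $\mathcal I^N_0$. A golden hello therefore occurs if and only if $u(R)\in\mathcal I^N_0$, and this requires $u(R)>y_N(0)$. Since $y_N(0)\sim b_N(0)\to\infty$, the first assertion follows.

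For the second, note that $b_N(0)^2/u(R)^2=\log N/\mathfrak n(R)$. Theorem \ref{thm:large}.3 gives both conclusions for all $N$ beyond some $N_0$ that depends on $\e$ but not on $R$. For the finitely many $N\le N_0$ and all large $R$, we have $\log N\le(1-\e)\mathfrak n(R)$, and $u(R)\in\mathcal I^N_0$ by Theorem \ref{thm:main}.4(b). \qed

\begin{thebibliography}{99}
\bibitem{ABEH} G. Alonso Alvarez, E. Bayraktar, I. Ekren and L. Huang (2024). Sequential optimal contracting in continuous time. arXiv:2411.04262.
\bibitem{AEH} G. Alonso Alvarez, I. Ekren and L. Huang (2025). Contracting with discretionary bonuses. arXiv:2511.23424.
\bibitem{BC} P. B\'enilan and M. G. Crandall (1981). Regularizing effects of homogeneous evolution equations. In \emph{Contributions to Analysis and Geometry}, Johns Hopkins University Press, 23--39.
\bibitem{BDV} A. Bovo, T. De Angelis and S. Villeneuve (2026). A continuous-time dynamic contracting problem with limited liability and finite horizon. arXiv:2609.18287.
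\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27, 1--67.
\bibitem{CPT} J. Cvitani\'c, D. Possama\"i and N. Touzi (2018). Dynamic programming approach to principal--agent problems. \emph{Finance Stoch.} 22, 1--37.
\bibitem{EKT} N. El Karoui and X. Tan (2013). Capacities, measurable selection and dynamic programming. Part II: application in stochastic control problems. arXiv:1310.3364.
\bibitem{HM} B. Holmstr\"om and P. Milgrom (1987). Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica} 55, 303--328.
\bibitem{PT} D. Possama\"i and N. Touzi (2020). Is there a golden parachute in Sannikov's principal--agent problem? arXiv:2007.05529.
\bibitem{QQ} S. Qian and G. Qiao (2026). Regularity of a multidimensional principal--agent problem with separable effort costs. arXiv:2609.18770.
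\bibitem{San} Y. Sannikov (2008). A continuous-time version of the principal--agent problem. \emph{Rev. Econ. Stud.} 75, 957--984.
\bibitem{TW} A. Thalmaier and F.-Y. Wang (1998). Gradient estimates for harmonic functions on regular domains in Riemannian manifolds. \emph{J. Funct. Anal.} 155, 109--124.
\bibitem{Zhou} W. Zhou (2011). A probabilistic approach to interior regularity of fully nonlinear degenerate elliptic equations in smooth domains. arXiv:1112.5692.
\end{thebibliography}

\end{document}
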